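# What Non-Negative Regret Is Worth in Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex costs and adversarial constraints, the known dimension-free $O(\log T)$ bound on cumulative constraint violation (CCV) requires the learner's regret to be non-negative. A recent learning-augmented method uses predictions to relax this condition and keeps $\log T$ as its target. We ask whether that target is the right one, and show that it is only when the dimension $d$ is polynomial in $T$. For every $d\ge\ln(eT)$, the optimal violation under non-negative regret is
$$\Theta\Big(\sqrt{\log T\cdot\log\big(e+\min\{d,T\}/\log T\big)}\Big).$$
In every dimension it is $O(d)$, whatever the horizon. More generally, when regret may fall to $-s$, the optimal violation is given by the same formula with $s+\log T$ in place of $\log T$, as long as this sum is at most $d$. Beyond that point it grows at most logarithmically in $s$, and our bounds nearly match unless $d$ is very small. One algorithm attains all the upper bounds. It uses no predictions, does not know $s$, and always has $O(\log T)$ regret with no dependence on $d$.

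## 1 Introduction

A scheduler that overruns a capacity limit, or an investor who exceeds a risk limit, may pay less than any fixed decision that respects all the limits. In constrained online convex optimization this appears as negative regret. It is the main obstacle to bounding constraint violation, because primal-dual analyses control only the sum of the regret and a function of the violation.

For strongly convex costs, Sinha & Vaze (2024) obtained $O(\log T)$ regret and $O(\sqrt{T\log T})$ violation. Their violation bound improves to $O(\log T)$ on runs with non-negative regret. On a run with regret $-S$, the same analysis gives $O(\sqrt{(S+\log T)\log T})$. The LA-COCO framework (Anonymous, n.d.) adds constraint predictions with cumulative error $\eta_T$. Its prediction-augmented sub-policy has violation $O(\log T+\eta_T)$ on a "prediction compensation event" $\mathcal E$, which is again a lower bound on the realized regret. Without any such condition, Sarkar & Chakrabartty (2026) bound both regret and violation by $O(d\log d\,\log T)$. None of these violation bounds falls below $\log T$, even in the plane and under non-negative regret.

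**Table 1:** Strongly convex costs with constant $G,D,\alpha$. Here $m=\min\{d,T\}$. The last lower bound is for $16\ln\ln T\le d\le\sqrt T$.

| | Regret | CCV if regret $\ge0$ | CCV always |
|---|---|---|---|
| Sinha & Vaze (2024) | $O(\log T)$ | $O(\log T)$ | $O(\sqrt{T\log T})$ |
| Sarkar & Chakrabartty (2026) | $O(d\log d\log T)$ | $O(d\log d\log T)$ | $O(d\log d\log T)$ |
| Upper bound (this paper) | $O(\log T)$ | $O\big(\min\{d,\sqrt{\log T\log(e+m/\log T)}\}\big)$ | $O\big(\min\{\sqrt T,\ d\log T,\ \sqrt d\log^{3/2}T\}\big)$ |
| Lower bound (this paper) | any $O(\log T)$ | $\Omega\big(\sqrt{\log T\log(1+m/\log T)}\big)$ | $\Omega(\sqrt d\log T)$ |

We ask how much violation a given amount of negative regret can account for. Our algorithm plays the mean of a randomly perturbed constrained leader. If a new constraint excludes this action by distance $v$, the expected perturbed optimum rises. Curvature makes the rise at least of order $tv^2$ at time $t$, which on its own yields the $\log T$ rate. The perturbation also makes the rise linear in $v$. Once $t$ is polynomial in $d$, this second effect rules out the long sequence of small violations that produces the logarithm.

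The paper makes three contributions.

- **The optimal rate.** We determine the optimal violation as a function of negative regret, dimension and horizon, up to constants, whenever $s+\ln(eT)\le d$ (Theorems 1 and 2).
- **Bounded violation in fixed dimension.** Our violation is always $O(d\log(e+S/\log T))$. It is therefore independent of $T$ under non-negative regret, and with high probability under a natural stochastic model of the costs (Corollary 3). Logarithmic growth in $S$ is necessary over a range that is doubly exponential in $d$ (Theorem 3).
- **An unconditional consequence.** The same algorithm removes the dimension from the regret bound of Sarkar & Chakrabartty and also lowers their violation bound (Corollary 2).

Section 2 sets up the problem, Section 3 gives the algorithm, Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A and related work is in Appendix B.

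## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with Euclidean diameter $D$. In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal X$. An adaptive adversary then reveals a cost $f_t$ and a constraint $g_t$. Write
$$F_t=\sum_{i\le t}f_i,\qquad \mathcal X_t=\{x\in\mathcal X: g_i(x)\le0\text{ for all }i\le t\},$$
with $F_0=0$ and $\mathcal X_0=\mathcal X$. The performance measures are
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{\mathcal X_T}F_T,\qquad \mathrm{CCV}_T=\sum_{t=1}^T(g_t(x_t))^+ .$$
The *negative regret* of a run is $S=\max\{0,-\mathrm{Regret}_T\}$.

**Assumption 1 (Convexity and Lipschitz continuity).** Every $f_t$ and $g_t$ is convex and $G$-Lipschitz on $\mathcal X$.

**Assumption 2 (Feasibility).** $\mathcal X_T\neq\emptyset$.

**Assumption 3 (Strong convexity).** Every $f_t$ is $\alpha$-strongly convex on $\mathcal X$.

**Normalization.** Replace each cost or constraint $h$ by $x\mapsto h(Dx)/(\alpha D^2)$. This makes $\alpha=D=1$, turns $G$ into $G/(\alpha D)$, and divides regret and violation by $\alpha D^2$. The algorithm and its upper bounds are stated in these units. Since $G$ is only an upper bound, we take $G\ge1$. Put
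$$\Lambda=G^2\ln(eT),\qquad m=\min\{d,T\},\qquad v_t=\operatorname{dist}(x_t,\mathcal X_t)\le1 .$$
Then $\mathrm{CCV}_T\le G\sum_tv_t$, and it is the latter sum that we bound. The symbol $\lesssim$ hides absolute constants.

## 3 Algorithm

### 3.1 The mean perturbed leader

Let $Z\in\mathbb R^d$ have density $p(z)\propto e^{-\sqrt d\,\|z\|}$. Its direction is uniform, and $\sqrt d\|Z\|$ has the Gamma$(d,1)$ distribution. Hence $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=d+1$.

The algorithm maintains a non-decreasing *balance* $B_t$. Fix $x_0\in\mathcal X$ and define
$$\tau_t=t+B_t,\qquad \sigma_t=\frac{B_t^{3/4}\tau_t^{1/4}}{\sqrt{d+1}},\qquad W_t(x,z)=F_t(x)+\frac{B_t}2\|x-x_0\|^2-\sigma_t\langle z,x\rangle .$$
The function $W_t(\cdot,z)$ is $\tau_t$-strongly convex.

> **Algorithm 1.** Set $B_0=\Lambda$. For $t=1,\dots,T$:
>
> 1. Play $x_t=\mathbb E\big[\arg\min_{x\in\mathcal X_{t-1}}W_{t-1}(x,Z)\big]$ and observe $f_t,g_t$.
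> 2. Compute the *gain* $\delta_t=\mathbb E\big[\min_{\mathcal X_t}W_{t-1}(\cdot,Z)-\min_{\mathcal X_{t-1}}W_{t-1}(\cdot,Z)\big]\ge0$.
> 3. Set $B_t=B_{t-1}+\delta_t/6$.

### 3.2 Parameter selection and computation

The algorithm is deterministic and needs only $T,G,D,\alpha$. A larger noise level converts a violation into a larger gain, but raising the level costs regret. The exponents in $\sigma_t$ let the noise grow with time while the balance covers this cost.

Each round takes expectations of strongly convex programs over the current feasible set. This is heavier than the gradient step of the Lyapunov methods, and we make no claim about running time.

## 4 Theoretical Results

### 4.1 Supporting lemmas

**Lemma 1 (Shifting the noise).** *For a unit vector $a$ and $L>0$, let $\mathcal B=\{z:p(z+a/L)<p(z)/e\}$. If $L\ge\sqrt d$, then $\mathcal B$ is empty. If $L\ge3$, then $\Pr(Z\in\mathcal B)\le2e^{-L^2/8}$.*

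The next lemma links violation to gain.

**Lemma 2 (Violation forces a gain).** *Fix a round $t$, and let $\tau=\tau_{t-1}$ and $0<\sigma\le\sigma_{t-1}$. Then*
$$v_t\le\sqrt{2\delta_t/\tau},\tag{1}$$
$$v_t\le e\sqrt d\,\delta_t/\sigma,\tag{2}$$
$$v_t\le\frac{4L\delta_t}{\sigma}+\frac\sigma\tau e^{-L^2/8}\qquad\text{for all }L\ge3.\tag{3}$$

**Lemma 3 (Cost of raising the noise).** *Let $U$ be continuous and $\tau$-strongly convex on a compact convex set $K$, and let $M(\sigma)=\mathbb E\min_{x\in K}[U(x)-\sigma\langle Z,x\rangle]$. For $0\le\sigma\le\sigma'$,*
$$M(\sigma)-M(\sigma')\le\frac{(d+1)(\sigma'^2-\sigma^2)}{2\tau}.$$

**Lemma 4 (Regret decomposition).** $\mathrm{Regret}_T+B_T\le4\Lambda$.

So the balance can be large only if the regret is very negative. It remains to bound the violation incurred while the balance doubles.

**Lemma 5 (Violation on one level).** *For $\beta\ge1$, let $V(\beta)$ be the sum of $v_t$ over the rounds with $\beta\le B_{t-1}<2\beta$. Then*
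$$V(\beta)\lesssim\sqrt{\beta\ln(e+m/\beta)}.\tag{4}$$
*If $\beta\ge d+1$, then also*
$$V(\beta)\lesssim\sqrt{d\,\min\{d,\ \ln(e\beta/d)\}}.\tag{5}$$

Lemmas 1–5 are proved in Appendices A.1–A.5.

### 4.2 Theorem 1: Violation in terms of negative regret

**Theorem 1.** *Under Assumptions 1–3, every run of Algorithm 1 satisfies the following for every $A\ge S+\Lambda$.*

*(i) $\mathrm{Regret}_T\le3\Lambda$.*

*(ii) $\mathrm{CCV}_T\lesssim G\sqrt{A\ln(e+m/A)}$.*

*(iii) If $A\ge d$, then*
$$\mathrm{CCV}_T\lesssim G\sqrt d\;\ln\Big(e+\frac A{d+\Lambda}\Big)\sqrt{\min\{d,\ \ln(eA/d)\}}.$$

*(iv) $\mathrm{CCV}_T\lesssim Gd\,\ln(e+S/\Lambda)$.*

See Appendix A.6 for the proof.

**Remark 1.** In the original units, part (iv) gives $\mathrm{CCV}_T=O(GDd)$ whenever $\mathrm{Regret}_T\ge-G^2\ln(eT)/\alpha$. Neither $T$ nor $\alpha$ appears in this violation bound.

### 4.3 Theorem 2: A matching lower bound

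The lower bounds use the *standard class*: $\mathcal X$ is the ball of radius $2$ in $\mathbb R^d$ with $d\ge2$, $\alpha=1$ and $G=4$. After normalization this is the case $G=1$. The hard instances have quadratic costs and affine constraints.

**Theorem 2.** *Let $s\ge0$ and $A=s+\ln(eT)$. For every deterministic algorithm, the standard class contains an instance on which*
$$\mathrm{Regret}_T\ge-s\qquad\text{and}\qquad\mathrm{CCV}_T\gtrsim\sqrt{A\ln(1+m/A)}.$$

See Appendix A.7 for the proof. No regret guarantee is required of the algorithm.

### 4.4 Theorem 3: Large negative regret

The bound of Theorem 2 levels off at $\sqrt d$. An algorithm with a regret guarantee can be made to pay $\sqrt d$ repeatedly.

**Theorem 3.** *Suppose a deterministic algorithm has regret at most $R\ge0$ on the whole standard class. Let $K\ge1$ be an integer with*
$$K\le e^{\lfloor d/2\rfloor/8}\qquad\text{and}\qquad2\cdot1000^K(d+\lceil R\rceil)\le\min\{s,T\}.$$
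*Then on some instance, $\mathrm{Regret}_T\ge-s$ and $\mathrm{CCV}_T\ge K\sqrt d/46$.*

See Appendix A.8 for the proof. Both lower bounds extend to randomized algorithms, with expected regret and expected violation. To see this, apply them to the mean action and use Jensen's inequality.

### 4.5 Corollaries

Fix a constant $C\ge48$, and consider deterministic algorithms with regret at most $C\ln(eT)$ on the standard class. For each of them, take the supremum of its violation over the instances on which its regret is at least $-s$. Let $\mathcal V(s)$ be the infimum of this quantity over the algorithms.

**Corollary 1 (Minimax rate).** *Let $0\le s\le T$ and $A=s+\ln(eT)$.*

*(a) If $A\le d$, then $\mathcal V(s)=\Theta\big(\sqrt{A\ln(e+m/A)}\big)$.*

*(b) If $A>d$, put $\ell=\ln\big(e+A/(d+\ln(eT))\big)$. Up to constants depending on $C$,*
$$\sqrt d\,\min\{\ell,e^{d/16}\}\ \lesssim\ \mathcal V(s)\ \lesssim\ \sqrt d\;\ell\,\sqrt{\min\{d,\ln(eA/d)\}}.$$

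**Corollary 2 (No condition on the regret).** *For constant $G$, Algorithm 1 always has regret $O(\log T)$ and violation $O\big(\min\{\sqrt T,\ d\log T,\ \sqrt d\log^{3/2}T\}\big)$.*

Like $\mathcal E$, a condition on the regret refers to an algorithm's own trajectory. The next result replaces it with a hypothesis on the environment.

**Corollary 3 (Stochastic costs).** *Let the functions be random, and let $\mathcal F_{t-1}$ be the history before round $t$. Suppose a fixed point $x^\circ$ almost surely lies in $\mathcal X_T$ and minimizes $\mathbb E[f_t\mid\mathcal F_{t-1}]$ over $\mathcal X_{t-1}$ for every $t>t_0$. Then, with probability at least $1-\varepsilon$,*
$$\mathrm{CCV}_T\lesssim Gd\,\ln\Big(e+\frac{t_0+\ln(1/\varepsilon)}{\ln(eT)}\Big).$$

For example, take i.i.d. costs and adversarial constraints that never exclude the minimizer of the expected cost. The violation is then $O(Gd)$ with probability $1-1/T$. The corollaries are proved in Appendix A.9.

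## 5 Conclusion

The rate $\log T$ under non-negative regret is optimal only in dimension $T^{\Omega(1)}$. It falls to $\sqrt{\log T}$ in dimension of order $\log T$, and to a constant in fixed dimension, without any predictions.

Our characterization is exact for $s+\ln(eT)\le d$. Outside that range the gap in Corollary 1(b) remains. In particular, for fixed $d$ and $T\to\infty$ we place $\mathcal V(0)$ only between $\sqrt d$ and $d$. It is also open whether a method with one gradient step per round can attain these rates.

## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

Anonymous. Learning-augmented online convex optimization with adversarial constraints. Manuscript under review, n.d.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

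K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 71, 2005.

J. Lekeufack and M. I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

E. Takimoto and M. Warmuth. The minimax strategy for Gaussian density estimation. *COLT*, 2000.

## A Proofs

We use two standard facts. If $u$ minimizes a $\tau$-strongly convex function $U$ over a convex set, then $U(y)\ge U(u)+\frac\tau2\|y-u\|^2$ on that set. If $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $a$ is a unit vector, then $\Pr(\langle a,\omega\rangle>r)\le e^{-dr^2/2}$ for $r\ge0$ (the cap bound; Ball, 1997).

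### A.1 Proof of Lemma 1

The function $\ln p$ is $\sqrt d$-Lipschitz, which gives the first claim. For the second we may therefore assume $3\le L<\sqrt d$. With $\omega=z/\|z\|$, concavity of the square root gives
$$\sqrt d\,\big(\|z+a/L\|-\|z\|\big)\le\frac{\sqrt d\langle a,\omega\rangle}L+\frac{\sqrt d}{2L^2\|z\|}.$$
So $z\in\mathcal B$ requires $\sqrt d\langle a,\omega\rangle>L/2$ or $\sqrt d\|z\|<d/L^2$. By the cap bound, the first event has probability at most $e^{-L^2/8}$. The Gamma density at $y$ is at most $y^{d-1}/(d-1)!$, so the second event has probability at most
$$\frac{(d/L^2)^d}{d!}\le(e/9)^d\le e^{-d}\le e^{-L^2}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $u(z)$ and $u'(z)$ minimize $W_{t-1}(\cdot,z)$ over $\mathcal X_{t-1}$ and $\mathcal X_t$ respectively. Put $\varphi(z)=W_{t-1}(u'(z),z)-W_{t-1}(u(z),z)$. Then $\delta_t=\mathbb E\varphi(Z)$, and
$$\varphi(z)\ge\tfrac\tau2\|u(z)-u'(z)\|^2.\tag{6}$$

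Assume $v_t>0$. Let $a$ be the unit vector pointing from the projection of $x_t$ on $\mathcal X_t$ towards $x_t$, and let $b=\max_{x\in\mathcal X_t}\langle a,x\rangle$. Then $v_t=\langle a,x_t\rangle-b$. Since $x_t=\mathbb Eu(Z)$,
$$v_t\le\mathbb Eq(Z),\qquad\text{where }q(z)=(\langle a,u(z)\rangle-b)^+.$$
We have $q\le\|u-u'\|$, so (6) gives $\mathbb Eq^2\le2\delta_t/\tau$. This proves (1).

Now replace $z$ by $z+a/L$. The minimum over $\mathcal X_t$ changes by at least $-\sigma_{t-1}b/L$. Evaluating at $u(z)$ shows that the minimum over $\mathcal X_{t-1}$ changes by at most $-\sigma_{t-1}\langle a,u(z)\rangle/L$. Subtracting and using $\varphi\ge0$, we get
$$\varphi(z+a/L)\ge\sigma q(z)/L.$$
With $\mathcal B$ as in Lemma 1, it follows that
$$\delta_t=\int\varphi(z+a/L)\,p(z+a/L)\,dz\ \ge\ \frac\sigma{eL}\,\mathbb E\big[q(Z)\mathbf 1_{Z\notin\mathcal B}\big].$$
Taking $L=\sqrt d$ proves (2). For $L\ge3$, Cauchy–Schwarz and AM–GM give
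$$\mathbb E\big[q(Z)\mathbf 1_{Z\in\mathcal B}\big]\le2e^{-L^2/16}\sqrt{\delta_t/\tau}\le\frac{\delta_t}\sigma+\frac\sigma\tau e^{-L^2/8}.$$
Adding the two parts and using $eL+1\le4L$ proves (3). $\square$

### A.3 Proof of Lemma 3

The function $h(y)=\max_{x\in K}[\langle y,x\rangle-U(x)]$ is the conjugate of a $\tau$-strongly convex function, so its gradient is $1/\tau$-Lipschitz. We have $M(\sigma)=-\mathbb Eh(\sigma Z)$. Since $\mathbb EZ=0$,
$$-M'(\sigma)=\mathbb E\langle Z,\nabla h(\sigma Z)-\nabla h(0)\rangle\le\sigma(d+1)/\tau.$$
Integrate from $\sigma$ to $\sigma'$. $\square$

### A.4 Proof of Lemma 4

Let $\Phi_t=\mathbb E\min_{\mathcal X_t}W_t(\cdot,Z)$ and $P_t=(d+1)\sigma_t^2=B_t^{3/2}\tau_t^{1/2}$. The sequence $P_t$ is non-decreasing.

*One round.* Fix $t$ and $z$, and keep the notation of A.2. For $y\in\mathcal X_t$,
$$\begin{aligned}W_{t-1}(y,z)+f_t(y)&\ge W_{t-1}(u',z)+f_t(u')+\tfrac\tau2\|y-u'\|^2-G\|y-u'\|\\&\ge W_{t-1}(u,z)+\varphi+f_t(u')-\frac{G^2}{2\tau}.\end{aligned}$$
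By AM–GM and (6), $f_t(u)-f_t(u')\le G\|u-u'\|\le G^2/\tau+\varphi/2$. Minimize over $y$, take expectations, and use $\mathbb Ef_t(u(Z))\ge f_t(x_t)$. This gives
$$\mathbb E\min_{\mathcal X_t}\big[W_{t-1}(\cdot,Z)+f_t\big]\ge\Phi_{t-1}+f_t(x_t)+\frac{\delta_t}2-\frac{3G^2}{2\tau_{t-1}}.$$
Raising the regularization weight from $B_{t-1}$ to $B_t$ cannot lower the minimum, and it makes the objective $\tau_t$-strongly convex. Raising the noise level afterwards and applying Lemma 3, we obtain
$$\Phi_t-\Phi_{t-1}\ge f_t(x_t)+\frac{\delta_t}2-\frac{3G^2}{2\tau_{t-1}}-\frac{P_t-P_{t-1}}{2\tau_t}.\tag{7}$$

*Total cost of the noise.* Interpolate $(B,\tau)$ linearly between rounds, and put $P=B^{3/2}\tau^{1/2}$. Along this path $B\le\tau$, both are non-decreasing, and
$$\frac{\mathrm dP}\tau=3\sqrt{B/\tau}\;\mathrm dB-\mathrm d\Big(\frac P\tau\Big).$$
Since $P_0/\tau_0=\Lambda$,
$$\sum_{t=1}^T\frac{P_t-P_{t-1}}{\tau_t}\le\int\frac{\mathrm dP}\tau\le3(B_T-\Lambda)+\Lambda .$$

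*Summation.* Lemma 3, applied from noise level $0$, gives $\Phi_0\ge-\Lambda/2$. Evaluating at the best feasible point gives $\Phi_T\le\min_{\mathcal X_T}F_T+B_T/2$. We also have $\sum_t\delta_t/2=3(B_T-\Lambda)$, and $\sum_tG^2/\tau_{t-1}\le\Lambda$ because $\tau_{t-1}\ge t$. Summing (7) therefore yields
$$\mathrm{Regret}_T\le\frac{B_T}2+\frac\Lambda2-3(B_T-\Lambda)+\frac{3\Lambda}2+\frac{3B_T-2\Lambda}2=4\Lambda-B_T.\qquad\square$$

### A.5 Proof of Lemma 5

Put $n=d+1$. The last round of the level contributes at most $1$, which both bounds absorb, so we discard it. On the remaining rounds:

- $\sum_t\delta_t\le6\beta$;
- the values $\tau=\tau_{t-1}$ are at least $\beta$ and at least $1$ apart;
- Lemma 2 applies with $\sigma=\beta^{3/4}\tau^{1/4}/\sqrt n\ge\beta/\sqrt n$.

We have $\sum1/\tau\le1+\ln(1+T/\beta)$. So (1) with Cauchy–Schwarz gives the first bound below, and (2) gives the second:
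$$V(\beta)\lesssim\sqrt{\beta\ln(e+T/\beta)},\qquad V(\beta)\lesssim d.\tag{8}$$

For the remaining bounds, put
$$\lambda=\max\{1,\beta/n\},\qquad\theta=\max\{\beta,n^2/\beta\},$$
and split the rounds at $\tau=\theta$.

*Rounds with $\tau<\theta$.* These exist only if $\beta<n$. Over them, $\sum1/\tau\le1+\ln(\theta/\beta)=1+2\ln(n/\beta)$. By (1) and Cauchy–Schwarz, they contribute at most $\sqrt{12\beta(1+2\ln(n/\beta))}$.

*Rounds with $\tau\ge\theta$.* Put $r=\tau/\theta\ge1$. Whether $\beta\le n$ or $\beta\ge n$, we have $\sigma=\sqrt{\beta\lambda}\,r^{1/4}$. Apply (3) with $L^2=9+8\ln(\lambda r)$. Then $Lr^{-1/4}\lesssim\sqrt{\ln(e\lambda)}$ and $e^{-L^2/8}\le1/(\lambda r)$, so
$$v_t\lesssim\delta_t\sqrt{\frac{\ln(e\lambda)}{\beta\lambda}}+\sqrt{\frac\beta\lambda}\;\frac{\theta^{3/4}}{\tau^{7/4}}.$$
Over these rounds, $\sum\theta^{3/4}\tau^{-7/4}\le1/\theta+4/3$. Since $\beta/\lambda=\min\{\beta,n\}$, their total contribution is $\lesssim\sqrt{\min\{\beta,n\}\ln(e\lambda)}$.

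Adding the two parts,
$$V(\beta)\lesssim\begin{cases}\sqrt{\beta\ln(en/\beta)},&\beta\le n,\\[2pt] \sqrt{n\ln(e\beta/n)}\ \le\sqrt\beta,&\beta\ge n.\end{cases}$$
Together with (8), this proves (4) and (5). $\square$

### A.6 Proof of Theorem 1

Part (i) follows from Lemma 4 and $B_T\ge\Lambda$. Lemma 4 also gives $B_T\le4\Lambda+S\le4A$. Hence $\sum_tv_t$ is the sum of $V(\beta)$ over the levels $\beta=2^j\Lambda\le4A$, $j\ge0$.

The function $\beta\mapsto\beta\ln(e+m/\beta)$ is increasing. By (4), the levels with $\beta\le b$ therefore contribute, for any $b>0$,
$$\lesssim\sum_{j\ge0}\sqrt{2^{-j}b\,\big(j+\ln(e+m/b)\big)}\ \lesssim\ \sqrt{b\ln(e+m/b)}.\tag{9}$$
Taking $b=4A$ proves (ii).

For (iii), the levels with $\beta\le d+1$ contribute $O(\sqrt d)$ by (9). The other levels lie between $\max\{d+1,\Lambda\}$ and $4A$, so there are $O(\ln(e+A/(d+\Lambda)))$ of them. Apply (5) to each.

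For (iv), take $A=S+\Lambda$. If $A\ge d$, use (iii). Otherwise (ii) gives $O(G\sqrt d)$. $\square$

### A.7 Proof of Theorem 2

One coordinate is used to force positive regret. The others force violation while allowing only a limited saving in cost.

*Parameters.* Put $b=s+\frac13\ln(1+T/2)=\Theta(A)$ and $m'=\min\{d-1,T\}\ge m/2$.

- If $m'\ge\lceil2b\rceil$, set $n_1=\lceil2b\rceil$, $K=\lfloor\log_2(1+m'/n_1)\rfloor$ and $h=b/K$.
- Otherwise set $n_1=m'$, $K=1$ and $h=m'/2$.

In both cases,
$$Kh\le b,\qquad2h\le n_1,\qquad(2^K-1)n_1\le m',\qquad K\sqrt h\gtrsim\sqrt{b\ln(1+m'/b)}.$$

*Constraints.* Write $x=(y,w)\in\mathbb R\times\mathbb R^{d-1}$. The game begins with $K$ phases, where phase $k$ has $n_k=2^{k-1}n_1$ rounds. In round $t$ of phase $k$, choose $\xi_t\in\{\pm1\}$ so that the learner's action has $\xi_tw^{(t)}\le0$, where $w^{(t)}$ is coordinate $t$ of $w$. Reveal
$$g_t(x)=\sqrt h/n_k-\xi_tw^{(t)}.$$
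After the last phase, set $g_t=0$. Each phase forces violation at least $\sqrt h$, so $\mathrm{CCV}_T\ge K\sqrt h$.

Let $w^\star$ have coordinate $\xi_t\sqrt h/n_k$ for each round $t$ of phase $k$, and zeros elsewhere. The coordinates of phase $k$ have total squared norm $h/n_k$, so $\|w^\star\|^2\le2h/n_1\le1$. Thus $(\mu,w^\star)\in\mathcal X_T$ for every $\mu\in[-1,1]$.

*Costs.* Draw $\mu$ uniformly from $[-1,1]$. Given $\mu$, draw independent signs $\zeta_t\in\{\pm1\}$ with mean $\mu$. Let $c_t$ agree with $w^\star$ on the coordinates of phases completed before round $t$, and vanish elsewhere. Set
$$f_t(x)=\tfrac12(y-\zeta_t)^2+\tfrac12\|w-c_t\|^2.$$
This function is $1$-strongly convex and $4$-Lipschitz on $\mathcal X$.

*Regret.* On the second term, the learner pays at least $0$. On that term $w^\star$ pays
$$\frac12\sum_kn_k\sum_{l\ge k}\frac h{n_l}\le Kh\le b.$$

On the first term, the learner's coordinate $y_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Its expected excess cost over $\mu$ is therefore $\frac12\mathbb E(y_t-\mu)^2$. A uniformly distributed Bernoulli parameter has expected posterior variance $1/(6(t+1))$ after $t-1$ samples. Hence this excess is at least $1/(3(t+1))$, and its sum over $t$ is at least $\frac13\ln(1+T/2)$.

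The expected regret is thus at least $\frac13\ln(1+T/2)-b=-s$. Some realization has regret at least $-s$, and the violation bound holds for every realization. $\square$

### A.8 Proof of Theorem 3

Write $x=(y,w)\in\mathbb R^{\lfloor d/2\rfloor}\times\mathbb R^n$ with $n=\lceil d/2\rceil$. In the first factor, take a maximal family of unit vectors with pairwise inner products at most $1/2$. Their caps $\{\omega:\langle e_k,\omega\rangle>1/2\}$ cover the sphere. By the cap bound, the family has at least $K$ members $e_1,\dots,e_K$.

*Construction.* Put $M=d+\lceil R\rceil$ and $\epsilon=1/(16\sqrt n)$. Phase $k\le K$ has $n_k=1000^kM$ rounds, and the phases together take at most $2n_K\le T$ rounds. In phase $k$ the cost is $\frac12\|x-(e_k,0)\|^2$.

Call a round of phase $k$ a *visit* if the learner's action has $\langle e_k,y\rangle\ge7/8$. On the $i$-th visit, for $i\le n$, choose $\xi_{k,i}\in\{\pm1\}$ so that the action has $\xi_{k,i}w^{(i)}\le0$. Reveal
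$$g_t(x)=\epsilon\,(4\langle e_k,y\rangle-3)-\xi_{k,i}w^{(i)}.$$
The violation in that round is at least $\epsilon/2$. In all other rounds, set $g_t=0$.

Let $p_k=(e_k,\epsilon\xi_k)$, with any unassigned sign set to $1$. This point satisfies the constraints of phase $k$. It also satisfies those of every other phase $l$, because $4\langle e_l,e_k\rangle-3\le-1$. Its cost per round is $1/512$ in phase $k$, and at most $3$ in earlier phases.

*Every phase has $n$ visits.* Suppose phase $k$ has fewer. Complete the game after that phase with $f_t=\frac12\|x-p_k\|^2$ and $g_t=0$. Each round of phase $k$ that is not a visit costs the learner more than $1/128$. The earlier phases last at most $n_k/999$ rounds in total. So the regret is at least
$$\frac{n_k-n}{128}-\frac{n_k}{512}-\frac{3n_k}{999}\ \ge\ 2M-\frac n{128}\ >\ R,$$
a contradiction.

The total violation is therefore at least $Kn\epsilon/2=K\sqrt n/32\ge K\sqrt d/46$. Complete the game after phase $K$ in the same way. The total cost of $p_K$ is at most $n_K\le s$, and the learner's cost is non-negative. Hence the regret is at least $-s$. $\square$

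### A.9 Proofs of Corollaries 1–3

*Corollary 1.* Normalizing the standard class gives $G=1$ and $\Lambda=\ln(eT)$, and divides regret and violation by $16$. So Algorithm 1 has regret at most $48\ln(eT)$ on this class, and Theorem 1(ii)–(iii) give the upper bounds.

For the lower bounds, note that $A\le2T$. If $A\le d$, then $m\ge A/2$, so $\ln(1+m/A)=\Theta(\ln(e+m/A))$ and Theorem 2 proves (a). If $A>d$, then $m\ge d/2$, and Theorem 2 gives $\Omega(\sqrt d)$. This proves (b) when $\ell$ is below a constant depending on $C$. For larger $\ell$, Theorem 3 applies with $R=C\ln(eT)$ and $K=\Omega(\min\{\ell,e^{d/16}\})$. $\square$

*Corollary 2.* We always have $S\le GT$. Apply Theorem 1 with $A=GT+\Lambda$. Part (ii) gives $O(\sqrt T)$ and part (iv) gives $O(d\log T)$. If $A\ge d$, part (iii) gives $O(\sqrt d\log^{3/2}T)$. If $A<d$, that bound follows from $\sqrt T\le\sqrt d$. $\square$

*Corollary 3.* Put $Y_t=f_t(x_t)-f_t(x^\circ)$ and $r_t=\|x_t-x^\circ\|$, so that $|Y_t|\le Gr_t$. Since $x_t\in\mathcal X_{t-1}$, strong convexity gives $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge r_t^2/2$ for $t>t_0$. By Hoeffding's lemma,
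$$\mathbb E\big[e^{-Y_t/G^2}\mid\mathcal F_{t-1}\big]\le\exp\Big(-\frac{r_t^2}{2G^2}+\frac{r_t^2}{2G^2}\Big)=1.$$
Markov's inequality then gives $\sum_{t>t_0}Y_t\ge-G^2\ln(1/\varepsilon)$ with probability at least $1-\varepsilon$. On that event, $S\le Gt_0+G^2\ln(1/\varepsilon)$. Apply Theorem 1(iv). $\square$

## B Related Work

**Online convex optimization with constraints.** The non-negative regret condition comes from Sinha & Vaze (2024). So does the idea of letting negative regret finance a stronger response to violations, which they implement with a Lyapunov function. Sarkar & Chakrabartty (2026) apply nested convex-body chasing to the sets $\mathcal X_t$. They reduce to a polynomial the dimension dependence of an earlier logarithmic bound of Sarkar and Sinha, which they discuss. We know of no earlier analysis of how the conditional rate depends on the dimension.

**Learning-augmented and optimistic methods.** Lekeufack & Jordan (2024) bound regret and violation in terms of gradient prediction errors. LA-COCO (Anonymous, n.d.) uses predicted constraints to offset negative regret, and this prompted our question. Our proofs use none of its results.

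**Perturbed leaders and Steiner points.** Algorithm 1 is a mean version of the perturbed leader (Kalai & Vempala, 2005), analysed through its smoothed potential as in Abernethy et al. (2014). The noise law and its stability under shifts are familiar from objective perturbation (Chaudhuri et al., 2011). Charging the displacement of an averaged optimizer to the change in an averaged optimal value is the principle behind Steiner-point chasing (Bubeck et al., 2020; Sellke, 2020), and (2) is an inequality of that kind. The sharp rate additionally needs (3), which uses curvature to control rare perturbations, and the noise schedule analysed in Lemma 4.

**Lower bounds.** Hiding a sign in a fresh coordinate is a resisting-oracle argument in the style of Nemirovski & Yudin (1983). The logarithmic regret of quadratic games is classical (Takimoto & Warmuth, 2000). Theorem 3 uses geometrically growing phases with a stop-or-continue argument, as does the movement lower bound of Sarkar & Chakrabartty (2026).
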